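\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{frontmatter}

\title{Second-Order Moment-Closure as an Error Estimator for SIS Decay Rates
on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The decay rate $\rho$ of the stochastic susceptible-infected-susceptible (SIS)
process has a mean-field lower-bound $\rho_1$, which Ogura and Preciado improved
to a second-order bound $\rho_2$. We ask what fraction of the error
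$\rho-\rho_1$ this improvement removes. For every connected undirected network,
we prove that $\rho(\rho-\rho_1)\leq K(\rho_2-\rho_1)$, where $K$ is explicit
and depends only on $\rho_1$ and the extreme infection and recovery rates. The
two lower-bounds therefore yield an upper-bound. For homogeneous rates at $R<1$
times the mean-field threshold, the fraction removed is at least
$(1-R)/(4(1+R)^2)$, regardless of the size and the degrees of the network.
Complete graphs show that this is optimal within a factor of eight. For
undirected vertex-transitive networks with homogeneous rates and $R\leq 1$, we
determine the mean-field error, and the fraction removed, from the adjacency
spectrum up to universal constant factors. On directed networks there is no such
guarantee: the fraction can be arbitrarily small for every fixed $R\leq 1$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

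The decay rate $\rho$ of the susceptible-infected-susceptible (SIS) model
measures how fast an infection disappears from a network, and it is a standard
objective in the design of containment strategies~\cite{Preciado2014}. It is an
eigenvalue of a matrix of exponential size~\cite{VanMieghem2009}, so one usually
replaces it by the first-order, or mean-field,
lower-bound~$\rho_1$~\cite{Ganesh2005,Preciado2014}. Ogura and
Preciado~\cite{Ogura2018} obtained another lower-bound $\rho_2$ by closing the
moment equations at the second order, and proved that $\rho\geq\rho_2>\rho_1$.
Masuda, Preciado, and Ogura~\cite{Masuda2020} proved the same inequalities for a
closure based on the non-backtracking matrix.

These inequalities leave open how the improvement $\rho_2-\rho_1$ compares with
the error $\rho-\rho_1$, a comparison that both papers make by simulation.
Suppose that we compute the two bounds and find that they nearly agree. It may
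be that both are accurate. It may also be that both miss the same correlations
among three or more nodes. In numerical analysis, the hypothesis that a refined
approximation removes a fixed fraction of the error of a coarse one is called
the saturation assumption (see, e.g.,~\cite{Dorfler2002}), and it is what allows
their difference to be used as an error estimate.

We show that this property holds for the second-order closure on undirected
networks below the mean-field threshold. Our main result is the inequality
\[
\rho(\rho-\rho_1)\leq K(\rho_2-\rho_1),
\]
valid for every connected undirected network, with $K$ depending only on
$\rho_1$ and the largest and smallest infection and recovery rates. For
homogeneous rates at or below the threshold, it gives a necessary and sufficient
condition on the network for $\rho_1$ to be asymptotically exact. We then find
the limits of the property for homogeneous rates. Our guarantee is within a
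factor of eight of the best possible one. On undirected vertex-transitive
networks, we determine the order of the error uniformly up to and including the
threshold. On directed networks, the property fails.

We note how these results relate to other work. The bounds
in~\cite{Ogura2018,Masuda2020} and the discrete-time bounds in~\cite{Ruhi2016}
are one-sided. Pair approximations~\cite{Mata2013} and their refinements with
memory~\cite{Cantwell2025} are validated numerically. The error estimates
of~\cite{Sridhar2023} for mean-field models on general networks concern bounded
time intervals, and hence do not control the decay rate. More precise results
are available for particular graphs, such as the decay rate of the complete
graph~\cite{VanMieghem2013} and the distance from the mean-field threshold to
the true one on long-range lattices~\cite{Bramson1989,Durrett1999}. Our
Theorem~\ref{thm:transitive} is a counterpart of the theorem of Bramson,
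Durrett, and Swindle~\cite{Bramson1989} for the decay rate on an arbitrary
finite vertex-transitive graph. Our upper-bounds on $\rho$ build on the
second-moment method of Holley and Liggett~\cite{Holley1981} and
Griffeath~\cite{Griffeath1983}. To our knowledge, the error of the first-order
bound has not previously been bounded in terms of its second-order correction.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} states
and proves the main result. Section~\ref{sec:sharp} treats vertex-transitive,
complete, and directed networks.

\subsection{Mathematical preliminaries}

We write $\one$ for the all-one vector, $e_i$ for the $i$th standard basis
vector, $\|\cdot\|$ for the Euclidean norm, and $\diag(u)$ for the diagonal
matrix with diagonal~$u$. Inequalities $\leq$ between vectors or matrices are
entrywise. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive
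semidefinite, and $\lambda_{\min}(X)$ is the smallest eigenvalue. We write
$a\asymp b$ if $a/b$ lies between two positive universal constants.

All graphs have nodes $1,\dotsc,n$ with $n\geq2$, have no self-loops, and are
strongly connected. The adjacency matrix $A$ has $a_{ij}=1$ if there is an edge
from $j$ to $i$, and $a_{ij}=0$ otherwise. A graph is undirected if $A$ is
symmetric, and vertex-transitive if any node can be mapped to any other by an
automorphism.

A square matrix $X$ with nonnegative off-diagonal entries is called Metzler, and
$\lambda_{\max}(X)$ denotes the largest real part of its eigenvalues.

\begin{lemma}\label{lem:PF}
Let $X$ be Metzler and let $c$ be real.
\begin{enumerate}
\item If $X$ is irreducible, then $\lambda_{\max}(X)$ is an eigenvalue with
positive left and right eigenvectors.
\item If $Xu\leq cu$ for a positive vector $u$, then $\lambda_{\max}(X)\leq c$.
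\item If $Xu\geq cu$ for a nonzero vector $u\geq0$, then
$\lambda_{\max}(X)\geq c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement is the Perron-Frobenius theorem~\cite{Farina2000}. Since
$e^{Xt}\geq0$ for $t\geq0$, the other two hypotheses give $e^{Xt}u\leq e^{ct}u$
and $e^{Xt}u\geq e^{ct}u$, respectively. These bound the exponential growth rate
of $e^{Xt}$, which is $\lambda_{\max}(X)$.
\end{proof}

\section{Problem Statement}\label{sec:problem}

Each node $i$ has an infection rate $\beta_i>0$ and a recovery rate
$\delta_i>0$, whose extreme values we denote by $\beta_{\min}$, $\beta_{\max}$,
$\delta_{\min}$, and $\delta_{\max}$. Let $B=\diag(\beta_1,\dotsc,\beta_n)$,
$D=\diag(\delta_1,\dotsc,\delta_n)$, and $W=[w_{ij}]=BA$. The SIS model is the
Markov process on $\{0,1\}^n$, where $x_i=1$ means that $i$ is infected, with
generator
\begin{align*}
\mathcal Qf(x)={}&\sum_i\delta_ix_i\bigl(f(x-e_i)-f(x)\bigr)\\
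&+\sum_i(1-x_i)(Wx)_i\bigl(f(x+e_i)-f(x)\bigr).
\end{align*}
Put $p_i(t)=E[x_i(t)]$. The \emph{decay rate} $\rho$ is the supremum of those
$r$ for which $p_i(t)=O(e^{-rt})$ for all nodes and initial states. An initially
infected node has $p_i(t)\geq e^{-\delta_it}$, so
that\footnote{In the remark closing Section~2 of the arXiv version
of~\cite{Ogura2018}, this inequality is printed in the opposite direction. We do
not use that remark.} $\rho\leq\delta_{\min}$.

The restriction of $\mathcal Q$ to the nonzero states is an irreducible Metzler
matrix. Since $\max_ip_i(t)\leq\Pr(x(t)\neq0)\leq\sum_ip_i(t)$, its dominant
eigenvalue is $-\rho<0$. The corresponding left eigenvector, normalized to a
probability vector $\nu$, is the quasi-stationary distribution. It satisfies
\begin{equation}\label{eq:qsd}
E_\nu[\mathcal Qf]=-\rho E_\nu[f]\quad\text{whenever } f(0)=0.
\end{equation}

The first-order bound is $\rho_1=-\lambda_{\max}(W-D)$. The second-order bound
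of~\cite{Ogura2018} is $\rho_2=-\lambda_{\max}(\mathcal A)$, where the
$n^2\times n^2$ Metzler matrix $\mathcal A$ acts on a vector $\xi$ with entries
$\xi_i$ and $\xi_{ij}$ ($i\neq j$) by
\begin{align}
(\mathcal A\xi)_i&=-\delta_i\xi_i+\sum_{k\neq i}w_{ik}\xi_{ik},
\label{eq:row1}\\
(\mathcal A\xi)_{ij}&=-(\delta_i+\delta_j+w_{ij})\xi_{ij}+\delta_i\xi_j
+\sum_{k\neq i}w_{jk}\xi_{ik}.
\label{eq:row2}
\end{align}
The moments $\xi_i=E[x_i]$ and $\xi_{ij}=E[(1-x_i)x_j]$ obey
$d\xi/dt\leq\mathcal A\xi$, and the main theorem of~\cite{Ogura2018} states that
$\rho\geq\rho_2>\rho_1$.

\begin{definition}
The \emph{efficiency} of the second-order closure is
\[
\eta=\frac{\rho_2-\rho_1}{\rho-\rho_1}\in(0,1].
\]
\end{definition}

Thus $1-\eta$ is the ratio of the relative errors of $\rho_2$ and $\rho_1$, the
two quantities simulated in~\cite{Ogura2018}. Our problem is to decide whether
$\eta$ has a positive lower-bound that does not depend on the network.

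We say that the rates are \emph{homogeneous} if $\beta_i=\beta$ and, after
rescaling time, $\delta_i=1$ for all $i$. We then put
$R=\beta\lambda_{\max}(A)$, so that $\rho_1=1-R$ and the mean-field threshold
is $R=1$.

\section{Main Result}\label{sec:main}

We compare $\rho_2$ and $\rho$ through a family of first-order bounds with
increased recovery rates. Define
\[
s_i=\sum_jw_{ij}w_{ji},\quad S=\diag(s_1,\dotsc,s_n),\quad
\varphi(c)=-\lambda_{\max}(W-D-cS)
\]
for $c\geq0$. On an undirected graph with homogeneous rates, $s_i$ is $\beta^2$
times the degree of $i$.

\begin{theorem}\label{thm:main}
Suppose that the graph is undirected. Let
\[
c_0=\frac{\delta_{\min}}{(2\delta_{\max}-\rho_1)^2},\quad
\kappa=\frac{(\sqrt{\beta_{\max}}+\sqrt{\beta_{\min}})^2}
{4\sqrt{\beta_{\max}\beta_{\min}}},\quad
K=\frac{4\kappa}{c_0}.
\]
Then
\begin{equation}\label{eq:sandwich}
\varphi(c_0)\leq\rho_2\leq\rho\leq\varphi(4\kappa/\rho)
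\end{equation}
and
\begin{equation}\label{eq:main}
\rho(\rho-\rho_1)\leq K\bigl(\varphi(c_0)-\rho_1\bigr)\leq K(\rho_2-\rho_1).
\end{equation}
In particular, $\eta\geq\rho/K$. For homogeneous rates with $R<1$, we have
\begin{equation}\label{eq:eta}
\eta\geq\frac{1-R}{4(1+R)^2}.
\end{equation}
\end{theorem}

Solving~\eqref{eq:main} for $\rho$ gives an enclosure that requires no
simulation:
\begin{equation}\label{eq:enclosure}
\rho_2\leq\rho\leq\frac{\rho_1+\sqrt{\rho_1^2+4K(\rho_2-\rho_1)}}{2}.
\end{equation}
It is intended for the case in which the two lower-bounds are close. For
homogeneous rates, it improves on the trivial bound $\rho\leq1$ when
$\rho_2-\rho_1<R/(4(1+R)^2)$.

The theorem also identifies the networks on which the first-order bound is
accurate. They are those whose spectral radius is almost unchanged by the
removal of hubs, in the following sense (see Appendix~A for the proof).

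\begin{corollary}\label{cor:criterion}
Consider a sequence of undirected graphs with homogeneous rates and a fixed
$R\in(0,1]$. Let $A_\epsilon$ be obtained from $A$ by setting to zero the rows
and columns of all nodes of degree greater than $\epsilon\lambda_{\max}(A)^2$.
The following are equivalent:
\begin{enumerate}
\item $\rho-\rho_1\to0$;
\item $\rho_2-\rho_1\to0$;
\item $\lambda_{\max}(A_\epsilon)/\lambda_{\max}(A)\to1$ for every $\epsilon>0$.
\end{enumerate}
\end{corollary}

To prove Theorem~\ref{thm:main}, we use the symmetric matrix
$M=B^{1/2}AB^{1/2}$. We have $W=B^{1/2}MB^{-1/2}$, $s_i=(M^2)_{ii}>0$, and
\begin{equation}\label{eq:rayleigh}
\varphi(c)=\min_{\|f\|=1}f^\top(D+cS-M)f.
\end{equation}
Hence $\varphi$ is continuous, concave, strictly increasing, and unbounded, with
$\varphi(0)=\rho_1$. From $\rho_1\leq\rho\leq\delta_{\min}$ and $\kappa\geq1$,
we get $c_0\leq1/\delta_{\min}\leq4\kappa/\rho$. Concavity therefore gives
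\[
\varphi(4\kappa/\rho)-\rho_1\leq\frac{4\kappa}{\rho c_0}
\bigl(\varphi(c_0)-\rho_1\bigr),
\]
so that \eqref{eq:sandwich} implies~\eqref{eq:main}. For homogeneous rates,
$K=4(1+R)^2$ and $\rho\geq1-R$, which gives~\eqref{eq:eta}. It remains to prove
the first inequality in~\eqref{eq:sandwich} (Subsection~\ref{sub:lower}) and the
last one (Subsection~\ref{sub:upper}).

\subsection{Proof of $\rho_2\geq\varphi(c_0)$}\label{sub:lower}

Let $\omega=2\delta_{\max}-\rho_1$ and $r=\varphi(c_0)\geq\rho_1$, so that
$c_0=\delta_{\min}/\omega^2$. By Lemma~\ref{lem:PF}, there is a positive vector
$u$ with
\begin{equation}\label{eq:u}
(Wu)_j=(\delta_j+c_0s_j-r)u_j\quad\text{for all } j.
\end{equation}
Define
\[
\xi_j=\Bigl(1-\frac{s_j}{\omega^2}\Bigr)u_j,\qquad
\xi_{ij}=u_j-\frac{w_{ji}u_i}{\omega}.
\]
We first check that $\xi$ is positive. The matrix $M$ is nonnegative and
satisfies $M\preceq D-\rho_1I$, so its spectral norm is at most
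$\delta_{\max}-\rho_1<\omega$. Therefore $s_j<\omega^2$, which gives $\xi_j>0$
and $c_0s_j<\delta_{\min}$. Now~\eqref{eq:u} shows that
$w_{ji}u_i\leq(Wu)_j<\omega u_j$, and so $\xi_{ij}>0$.

By \eqref{eq:row1} and~\eqref{eq:u},
\begin{align*}
(\mathcal A\xi+r\xi)_i
&=-(\delta_i-r)\Bigl(1-\frac{s_i}{\omega^2}\Bigr)u_i+(Wu)_i
-\frac{s_iu_i}{\omega}\\
&=\frac{s_iu_i}{\omega^2}(\delta_i+\delta_{\min}-r-\omega)\leq0.
\end{align*}
In~\eqref{eq:row2}, we discard the term $-w_{ij}\xi_{ij}\leq0$ and use
$\xi_{ik}\leq u_k$ in the sum. This gives
\begin{align*}
(\mathcal A\xi+r\xi)_{ij}
&\leq-(\delta_i+\delta_j-r)\xi_{ij}+\delta_i\xi_j+(Wu)_j-w_{ji}u_i\\
&=\frac{s_ju_j}{\omega^2}(\delta_{\min}-\delta_i)
+\frac{w_{ji}u_i}{\omega}(\delta_i+\delta_j-r-\omega)\leq0.
\end{align*}
Thus $\mathcal A\xi\leq-r\xi$, and Lemma~\ref{lem:PF} yields $\rho_2\geq r$.

\begin{remark}
The matrix of~\cite[Theorem~2]{Masuda2020} is obtained by keeping $\xi_{ij}$
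only for adjacent nodes and replacing $\xi_{ik}$ by $\xi_{jk}$
in~\eqref{eq:row2}. That theorem states that its dominant eigenvalue is at least
$-\rho$. Since $\xi_{jk}\leq u_k$, the calculation above applies to this matrix
as well. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:criterion} also
hold with the non-backtracking bound in place of $\rho_2$.
\end{remark}

\subsection{Proof of $\rho\leq\varphi(4\kappa/\rho)$}\label{sub:upper}

We count infection paths as in~\cite{Griffeath1983}, but we discount each path
at a rate that depends on the node it currently occupies. For a suitable
discount, the second moment of the count decays as fast as its first moment. The
following matrix inequality lets us choose the discount node by node.

\begin{lemma}\label{lem:T}
Let $J=\Lambda/2-M$ be positive definite, where $\Lambda$ is diagonal. Define
\[
T_{ij}=\int_0^\infty(e^{-Jt})_{ij}^2\,dt,\qquad
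\sigma_i=(MJ^{-1}M)_{ii}.
\]
Then $T$ is positive definite and
$0\preceq\Lambda-T^{-1}\preceq2\diag(\sigma)$.
\end{lemma}

\begin{proof}
Since $M$ has zero diagonal, $\Lambda_{ii}=2J_{ii}>0$. The operator
$\mathcal J(Y)=JY+YJ$ is self-adjoint and positive definite for the inner
product $\langle X,Y\rangle=\tr(X^\top Y)$, and
$\mathcal J^{-1}(Y)=\int_0^\infty e^{-Jt}Ye^{-Jt}\,dt$. For a vector $f$, let
$F=\diag(f)$ and $Y=\Lambda^{-1}F$. Completing the square gives
\[
f^\top Tf=\langle F,\mathcal J^{-1}(F)\rangle
\geq2\langle F,Y\rangle-\langle Y,\mathcal J(Y)\rangle=f^\top\Lambda^{-1}f.
\]
Hence $T$ is positive definite and $T^{-1}\preceq\Lambda$.

Next, let $g_i=(J^{-1})_{ii}$. The matrix $T$ is symmetric and nonnegative, and
its $i$th row sums to $\int_0^\infty(e^{-2Jt})_{ii}\,dt=g_i/2$. Thus
$\diag(g)/2-T$ is a weighted graph Laplacian and is positive semidefinite, so
$T^{-1}\succeq2\diag(g)^{-1}$. From $Me_i=(J_{ii}I-J)e_i$, we obtain
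$\sigma_i=J_{ii}^2g_i-J_{ii}$. Consequently
$1/g_i\geq2J_{ii}-J_{ii}^2g_i=J_{ii}-\sigma_i$, which proves
$T^{-1}\succeq\Lambda-2\diag(\sigma)$.
\end{proof}

\begin{lemma}\label{lem:second}
Suppose that the graph is undirected. Let $U\geq0$ be a diagonal matrix such
that $r=\lambda_{\min}(D+U-M)>0$, and put $J=D+U-M-(r/2)I$. If
\begin{equation}\label{eq:discount}
U_{ii}>2\kappa(MJ^{-1}M)_{ii}\quad\text{for all } i,
\end{equation}
then $\rho\leq r$.
\end{lemma}

\begin{proof}
Let $N_i$ and $N_{ij}$ be independent Poisson counters with rates $\delta_i$ and
$w_{ij}$. Define a nonnegative process $\zeta$ by $\zeta(0)=\one$ and
\[
d\zeta_i=-U_{ii}\zeta_i\,dt-\zeta_i\,dN_i+\sum_j\zeta_j\,dN_{ij}.
\]
The indicators of the events $\{\zeta_i(t)>0\}$ form the SIS model with all
nodes initially infected. A jump at most doubles $\max_i\zeta_i$, so all moments
are finite.

Let $H=D+U-W$. Then $E[\zeta(t)]=e^{-Ht}\one$. Since $H$ has a positive
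eigenvector with eigenvalue $r$, there is $C_1>0$ such that
\begin{equation}\label{eq:firstmoment}
E[\zeta_i(t)]\geq C_1e^{-rt}.
\end{equation}
Each jump changes only one coordinate. Hence the matrix $Z=E[\zeta\zeta^\top]$
and its diagonal $z$ satisfy
\[
\frac{dZ}{dt}=-HZ-ZH^\top+\diag\bigl((D+W)z\bigr).
\]
Put $\Phi_t=e^{rt/2}e^{-Ht}=B^{1/2}e^{-Jt}B^{-1/2}$ and $y(t)=e^{rt}z(t)$.
Variation of constants gives
\begin{equation}\label{eq:renewal}
y_i(t)=(\Phi_t\one)_i^2+\int_0^t\sum_j(\Phi_{t-\tau})_{ij}^2
\bigl((D+W)y(\tau)\bigr)_j\,d\tau.
\end{equation}
The first term is bounded because $J\succeq(r/2)I$. The kernel of this equation
is nonnegative, and its integral over $[0,\infty)$ is the positive matrix
$X=BTB^{-1}(D+W)$. Here $T$ is the matrix of Lemma~\ref{lem:T} with
$\Lambda=2D+2U-rI$.

We claim that the spectral radius $\chi$ of $X$ is less than one. Let
$\Theta=(\beta_{\max}\beta_{\min})^{-1/4}B^{1/2}$. Its diagonal entries
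$\theta_i$ satisfy $(\theta_i+\theta_i^{-1})^2\leq4\kappa$. The matrix
$\Theta^{-1}X\Theta=\Theta T\Theta^{-1}(D+M)$ has a positive eigenvector $f$
with eigenvalue~$\chi$, and so
\begin{equation}\label{eq:chi}
0<f^\top(D+M)f=\chi\,f^\top\Theta T^{-1}\Theta^{-1}f.
\end{equation}
Let $\Pi=\Lambda-T^{-1}$. Using in turn $\Pi\succeq0$,
$\Pi\preceq2\diag(\sigma)$, and~\eqref{eq:discount}, we get
\[
f^\top\Theta\Pi\Theta^{-1}f
\leq\tfrac14f^\top(\Theta+\Theta^{-1})\Pi(\Theta+\Theta^{-1})f
\leq2\kappa\sum_i\sigma_if_i^2<f^\top Uf.
\]
Since $D+U-rI\succeq M$, it follows that
\[
f^\top\Theta T^{-1}\Theta^{-1}f>f^\top(2D+U-rI)f\geq f^\top(D+M)f.
\]
Comparison with~\eqref{eq:chi} proves the claim.

By~\eqref{eq:renewal}, the entrywise supremum $\bar y$ of $y$ over any bounded
interval $[0,t]$ satisfies $\bar y\leq C_2\one+X\bar y$, with $C_2$ independent
of $t$. As $\chi<1$, we have $\bar y\leq C_2(I-X)^{-1}\one$. Thus
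$E[\zeta_i(t)^2]\leq C_3e^{-rt}$ for a constant $C_3$. The Cauchy-Schwarz
inequality and~\eqref{eq:firstmoment} now give
\[
p_i(t)=\Pr(\zeta_i(t)>0)\geq\frac{E[\zeta_i(t)]^2}{E[\zeta_i(t)^2]}
\geq\frac{C_1^2}{C_3}e^{-rt},
\]
and therefore $\rho\leq r$.
\end{proof}

Suppose now that $\varphi(4\kappa/\rho)<\rho$. Then $\varphi(c_1)=\rho$ for some
$c_1>4\kappa/\rho$. For $c$ slightly smaller than $c_1$, the number
$r=\varphi(c)$ satisfies $0<r<\rho$ and $cr>4\kappa$. Take $U=cS$ in
Lemma~\ref{lem:second}. Since $J\succeq(r/2)I$,
\[
2\kappa(MJ^{-1}M)_{ii}\leq\frac{4\kappa}{r}s_i<U_{ii}.
\]
The lemma gives $\rho\leq r$, a contradiction. This proves
Theorem~\ref{thm:main}.

\section{Sharpness}\label{sec:sharp}

Throughout this section the rates are homogeneous. The guarantee~\eqref{eq:eta}
vanishes as $R$ approaches one. Our next result determines on which
vertex-transitive networks the efficiency does become small.

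\begin{theorem}\label{thm:transitive}
Suppose that the graph is undirected and vertex-transitive, with degree $d$ and
adjacency eigenvalues $\lambda_1,\dotsc,\lambda_n$. Let the rates be homogeneous
with $R=\beta d\leq1$. Define
\[
\Gamma(r)=\frac1n\sum_{k=1}^n\frac{\beta^2\lambda_k^2}{r+\beta(d-\lambda_k)},
\qquad r>0,
\]
and let $r_*$ be the unique positive solution of $r=\rho_1+\Gamma(r)$. Then
\begin{equation}\label{eq:regular}
\frac{\beta R}{(1+R)^2}\leq\rho_2-\rho_1\leq\frac{2\beta R}{1+R}
\end{equation}
and
\begin{equation}\label{eq:transitive}
\tfrac1{42}\Gamma(r_*)\leq\rho-\rho_1\leq4\Gamma(r_*).
\end{equation}
In particular, $\eta\asymp\beta R/\Gamma(r_*)$.
\end{theorem}

The solution $r_*$ exists and is unique because $\Gamma$ decreases continuously
from $\infty$ to $0$. By~\eqref{eq:regular}, the order of the second-order
correction depends on the graph only through its degree. The true error depends
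on $\Gamma$, which is a weighted count of closed walks of all lengths.

\begin{example}
Let $R=1$, so that $\rho_1=0$, $\rho_2\asymp1/d$, and $\rho\asymp r_*$. From
$\sum_k\lambda_k^2=nd$ we get $1/(d(r+2))\leq\Gamma(r)\leq1/(dr)$. In
particular, it suffices to consider $r\leq1$.

If all eigenvalues other than $d$ are at most $d/2$, then
$\Gamma(r)\asymp1/(nr)+1/d$. Therefore
\[
\rho\asymp n^{-1/2}+d^{-1},\qquad\eta\asymp\min\{1,\sqrt n/d\}.
\]
On such expanders the closure remains efficient at the threshold exactly when
$d=O(\sqrt n)$.

Consider next the ring lattice in which each node is joined to the $d/2$ nearest
nodes on each side, with $d<n$ even. Its eigenvalues are
$\lambda_k=2\sum_{j=1}^{d/2}\cos(2\pi jk/n)$ for $-n/2<k\leq n/2$, and
$1-\lambda_k/d\asymp\min\{1,(dk/n)^2\}$ for $k\neq0$. The terms of $\Gamma(r)$
with $|k|\leq n/d$ have a sum of order $1/(nr)+1/(d\sqrt r)$, and the others
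contribute $O(1/d)$. Therefore
\[
\rho\asymp n^{-1/2}+d^{-2/3},\qquad\eta\asymp\min\{d^{-1/3},\sqrt n/d\}.
\]
The exponent $2/3$ is the one found in~\cite{Bramson1989} for the threshold of
the infinite one-dimensional lattice.
\end{example}

We finally turn to the worst cases. The first part of the following theorem
shows that~\eqref{eq:eta} is optimal within the factor $4(1+R)<8$. The second
shows that, on a directed network, the two bounds can nearly agree while their
error is nearly the largest that $\rho\leq1$ allows.

\begin{theorem}\label{thm:worst}
Let the rates be homogeneous.
\begin{enumerate}
\item For fixed $R\in(0,1)$, the complete graphs on $n$ nodes satisfy
\[
\limsup_{n\to\infty}\eta\leq\frac{1-R}{1+R}.
\]
\item For every $R\in(0,1]$ and $\epsilon>0$, there is a strongly connected
directed graph on which $\rho_2\leq\rho_1+\epsilon$ and $\rho\geq1-\epsilon$.
Hence the infimum of $\eta$ over directed graphs is zero for each such $R$.
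\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:transitive}}

Here $S=\beta RI$ and $c_0=(1+R)^{-2}$, so the first inequality
in~\eqref{eq:regular} follows from~\eqref{eq:sandwich}. For the second, let
$z=R-2\beta R/(1+R)$, which lies in $[0,R]$ because $\beta\leq R\leq1$. Take
$\xi_i=R$ and $\xi_{ij}=z$. Then $(\mathcal A\xi)_i=(z-1)\xi_i$ and
\begin{align*}
(\mathcal A\xi)_{ij}-(z-1)\xi_{ij}&\geq R+(R-2-2\beta)z-(z-1)z\\
&=(R-z)(1+z)-2\beta z\geq0,
\end{align*}
where the last step uses $R/(1+R)\geq z/(1+z)$. Lemma~\ref{lem:PF} gives
$\rho_2\leq1-z$, which completes the proof of~\eqref{eq:regular}.

Put $\Delta=\rho-\rho_1$, and note that $0<\Delta\leq\rho$. To
prove~\eqref{eq:transitive}, it suffices to show that
\begin{equation}\label{eq:implicit}
\tfrac1{42}\Gamma(\rho)\leq\Delta\leq4\Gamma(\rho).
\end{equation}
Indeed, if $\rho\geq r_*$, then
$\Gamma(r_*)\leq\Delta\leq4\Gamma(\rho)\leq4\Gamma(r_*)$. If $\rho\leq r_*$,
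then $\Gamma(r_*)/42\leq\Gamma(\rho)/42\leq\Delta\leq\Gamma(r_*)$.

Let $L=RI-W\succeq0$. By vertex-transitivity, every function of the symmetric
matrix $W$ has a constant diagonal. In particular,
$\Gamma(r)=(W^2(L+rI)^{-1})_{ii}$ for all~$i$. If $\Delta>4\Gamma(\rho)$, we can
choose $r\in(\rho_1,\rho)$ with $r-\rho_1>4\Gamma(r)$. Take $U=(r-\rho_1)I$ in
Lemma~\ref{lem:second}. Then $\kappa=1$, $J=L+(r/2)I$, and
$(MJ^{-1}M)_{ii}=\Gamma(r/2)\leq2\Gamma(r)$. The lemma gives the contradiction
$\rho\leq r$. This proves the upper-bound in~\eqref{eq:implicit}. We prove the
lower-bound in three steps.

\medskip\noindent
\emph{Step 1: Quasi-stationary moments.}
Let $m=E_\nu[\one^\top x]>0$. Direct calculation gives
\begin{align*}
\mathcal Q(\one^\top x)&=-\rho_1\one^\top x-x^\top Wx,\\
\mathcal Q(x^\top Wx)&=-2x^\top Wx+2\sum_i(1-x_i)(Wx)_i^2.
\end{align*}
By~\eqref{eq:qsd}, the first identity yields
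\begin{equation}\label{eq:pairs}
E_\nu[x^\top Wx]=\Delta m,
\end{equation}
and the second yields $E_\nu[\sum_i(1-x_i)(Wx)_i^2]=(1-\rho/2)\Delta m$. Since
$(Wx)_i\leq R\leq1$, we also have $\sum_ix_i(Wx)_i^2\leq x^\top Wx$. Therefore
\begin{equation}\label{eq:pressure}
E_\nu\bigl[\|Wx\|^2\bigr]\leq2\Delta m.
\end{equation}
As $\|Wx\|^2=x^\top W^2x\geq\beta R\,\one^\top x$, this implies
$2\Delta\geq\beta R$. Using $\beta\leq1$, we get
\begin{equation}\label{eq:beta}
2\rho\geq2(1-R)+\beta R\geq\beta.
\end{equation}

\medskip\noindent
\emph{Step 2: Random-walk estimates.}
The matrix $P_t=We^{-Lt}$ is symmetric and nonnegative, has row sums $R$, and
satisfies $\|P_tx\|\leq\|Wx\|$. For every $j$,
\begin{equation}\label{eq:bubble}
\int_0^\infty e^{-2\rho t}\sum_i(P_t)_{ij}^2\,dt
=\bigl(W^2(2L+2\rho I)^{-1}\bigr)_{jj}=\frac{\Gamma(\rho)}{2}.
\end{equation}
Let $\mu_t$ be the largest entry of $P_t$. We can write
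\[
P_t=e^{-Rt}\Bigl(W+\int_0^tW^2e^{W\tau}\,d\tau\Bigr).
\]
The matrix $W^2e^{W\tau}$ is positive semidefinite with a constant diagonal, so
none of its entries exceeds $(W^2e^{W\tau})_{11}$. Integrating, and then
using~\eqref{eq:beta} and $2\rho+R\geq1$, we obtain
\begin{equation}\label{eq:sup}
\int_0^\infty e^{-2\rho t}\mu_t\,dt
\leq\frac{\beta+\Gamma(2\rho)}{2\rho+R}\leq2\rho+\Gamma(\rho).
\end{equation}

\medskip\noindent
\emph{Step 3: A truncated second moment.}
A quadratic test function in~\eqref{eq:qsd} would introduce third-order moments.
We avoid them by using a function with a bounded gradient. Define $\psi$ on
$[0,\infty)$ by $\psi(0)=0$ and $\psi'(y)=\min\{y,8\rho\}$, and let
\[
\Psi(x)=\int_0^\infty e^{-2\rho t}\sum_i\psi\bigl((P_tx)_i\bigr)\,dt,
\qquad x\in[0,\infty)^n.
\]
This function is convex and continuously differentiable, with $\Psi(0)=0$ and
$0\leq\partial_j\Psi\leq4$. Separating the linear part of each increment in
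$\mathcal Q\Psi$, we have
\begin{equation}\label{eq:decomposition}
\mathcal Q\Psi=-\nabla\Psi^\top Lx-\rho_1\nabla\Psi^\top x
-\sum_jx_j(Wx)_j\,\partial_j\Psi+\mathcal R.
\end{equation}
Here $\mathcal R$ is the sum, over all transitions $x\to x'$, of the transition
rate times the nonnegative remainder
$\Psi(x')-\Psi(x)-\nabla\Psi(x)^\top(x'-x)$.

Since $dP_t/dt=-P_tL$, integration by parts gives
\[
-\nabla\Psi^\top Lx=2\rho\Psi-\sum_i\psi\bigl((Wx)_i\bigr)
\geq2\rho\Psi-\tfrac12\|Wx\|^2.
\]
Because $y\psi'(y)\leq2\psi(y)$ and $0\leq\rho_1\leq\rho$, the second term
in~\eqref{eq:decomposition} is at least $-2\rho\Psi$. The third term is at least
$-4x^\top Wx$.

In $\mathcal R$ we keep only the recoveries. For $0\leq h\leq y$,
\[
\psi(y-h)-\psi(y)+h\psi'(y)\geq\frac{h^2}{2}\Bigl(1-\frac{y}{8\rho}\Bigr),
\]
since the left side equals $h^2/2$ if $y\leq8\rho$ and is nonnegative otherwise.
When $x_j=1$, we may apply this with $h=(P_t)_{ij}$ and $y=(P_tx)_i$. Using
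$\sum_{i,j}x_j(P_t)_{ij}^2(P_tx)_i\leq\mu_t\|P_tx\|^2$ together with
\eqref{eq:bubble} and~\eqref{eq:sup}, we find
\begin{align*}
\mathcal R&\geq\frac12\int_0^\infty e^{-2\rho t}\sum_{i,j}x_j(P_t)_{ij}^2
\Bigl(1-\frac{(P_tx)_i}{8\rho}\Bigr)dt\\
&\geq\frac{\Gamma(\rho)}{4}\one^\top x
-\frac{2\rho+\Gamma(\rho)}{16\rho}\|Wx\|^2.
\end{align*}
We now take expectations in~\eqref{eq:decomposition}. By~\eqref{eq:qsd},
$E_\nu[\mathcal Q\Psi]\leq0$. Substituting \eqref{eq:pairs}
and~\eqref{eq:pressure} and dividing by $m$ gives
\[
\frac{\Gamma(\rho)}{4}\leq\Delta+4\Delta+\frac{2\rho+\Gamma(\rho)}{8\rho}\Delta
\leq\frac{21}{4}\Delta+\frac{\Gamma(\rho)}{8},
\]
where the last step uses $\Delta\leq\rho$. Hence $\Gamma(\rho)\leq42\Delta$, and
Theorem~\ref{thm:transitive} follows.

\subsection{Proof of Theorem~\ref{thm:worst}}

\noindent\emph{Complete graphs.}
We have $\beta=R/(n-1)$, so \eqref{eq:main} and~\eqref{eq:regular} show that
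$\rho\to1-R$. Let $\nu_k$ be the probability under $\nu$ that exactly $k$ nodes
are infected, with $\nu_0=0$. Applying~\eqref{eq:qsd} to the indicator of
$\{\one^\top x\geq k\}$ gives
\[
k\nu_k=\beta(k-1)(n-k+1)\nu_{k-1}+\rho\Bigl(1-\sum_{l<k}\nu_l\Bigr),
\qquad1\leq k\leq n.
\]
By induction on $k$, it follows that $\nu_k\to(1-R)R^{k-1}$ as $n\to\infty$.
For any $k_0\leq n$, identity~\eqref{eq:pairs} gives
\[
\frac{\rho-\rho_1}{\beta}=\frac{\sum_kk(k-1)\nu_k}{\sum_kk\nu_k}
\geq\frac{\sum_{k\leq k_0}k(k-1)\nu_k}{\sum_{k\leq k_0}k\nu_k},
\]
because removing the largest values from a weighted average cannot increase it.
Letting $n\to\infty$ and then $k_0\to\infty$, we get
$\liminf(\rho-\rho_1)/\beta\geq2R/(1-R)$. Together with the upper-bound
in~\eqref{eq:regular}, this proves the first statement.

\medskip\noindent\emph{Directed graphs.}
Take $\ell\geq3$ layers of nodes, of sizes $n_1,\dotsc,n_\ell$, where $n_2=N$
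and all other sizes are one. Draw an edge from every node of layer $k$ to every
node of layer $k+1$ modulo $\ell$. The graph is strongly connected and has
$\lambda_{\max}(A)=N^{1/\ell}$, so $\beta=RN^{-1/\ell}$.

We first bound $\rho_2$. Let $u$ be a positive vector with $Wu=Ru$. Put
$a=1+R+\beta$ and
\[
g_k=\frac{1-(R/a)^{\ell-k}}{1+\beta},\qquad1\leq k\leq\ell,
\]
so that $g_\ell=0$ and $ag_k=1+Rg_{k+1}$ for $k<\ell$. Let
$k(i,j)\in\{1,\dotsc,\ell\}$ be congruent modulo $\ell$ to the layer of $i$
minus the layer of $j$. Define $\xi_i=u_i$ and $\xi_{ij}=g_{k(i,j)}u_j$. Then
$(\mathcal A\xi)_i=(Rg_1-1)\xi_i$. If $k=k(i,j)<\ell$, then
\[
(\mathcal A\xi)_{ij}\geq\bigl(-(2+\beta)g_k+1+Rg_{k+1}\bigr)u_j
=(R-1)\xi_{ij}\geq(Rg_1-1)\xi_{ij}.
\]
The omission of node $i$ from the sum in~\eqref{eq:row2} has no effect here,
since $w_{ji}>0$ only if $k+1=\ell$. If $k(i,j)=\ell$, then $\xi_{ij}=0$ and
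$(\mathcal A\xi)_{ij}\geq0$. Lemma~\ref{lem:PF} therefore gives
$\rho_2\leq1-Rg_1$. As $R/a\leq1/2$,
\begin{equation}\label{eq:directed}
\rho_2-\rho_1\leq R(1-g_1)\leq\beta+2^{1-\ell}.
\end{equation}

We next bound $\rho$. Fix $\tau\in(0,1)$ and let $\theta=1-\tau$. Give each node
of layer $k$ the weight $h_k$, where $h_1=1$ and
$\beta n_{k+1}h_{k+1}=\tau h_k$ for $k<\ell$. Then
$h_\ell=\beta\tau^{\ell-1}/R^\ell$. Let $Y(x)$ be the total weight of the
infected nodes, and let $f=Y^\theta$. Consider a nonzero state. All transitions
other than the infection of layer~$1$ give $Y$ a total drift of at most
$-Y+\tau Y=-\theta Y$. By concavity, they contribute at most $-\theta^2f$ to
$\mathcal Qf$. The infection of layer~$1$ has rate at most $\beta$ and increases
$f$ by at most one. It can occur only if layer $\ell$ is infected, in which case
$f\geq h_\ell^\theta$. Hence
$\mathcal Qf\leq-(\theta^2-\beta h_\ell^{-\theta})f$, and Lemma~\ref{lem:PF}
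gives
\[
\rho\geq\theta^2-\beta^\tau\bigl(R^\ell\tau^{1-\ell}\bigr)^\theta.
\]
Given $\epsilon>0$, choose $\ell$ and $\tau$ so that $2^{1-\ell}<\epsilon$ and
$\theta^2>1-\epsilon$. Since $\beta\to0$ as $N\to\infty$, this inequality
and~\eqref{eq:directed} prove the second statement.

\section{Conclusion}

On undirected networks below the mean-field threshold, the second-order
correction estimates the error of the first-order bound within a factor that
depends only on $\rho_1$ and the extreme rates. Close agreement of the two
bounds then certifies that both are accurate. On directed networks it does not.
For undirected vertex-transitive networks with homogeneous rates, we have also
found the order of the error up to and including the threshold.

The constants have not been optimized. For homogeneous rates with $R<1$, our
results place the infimum of $\eta$ over undirected networks between
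$(1-R)/(4(1+R)^2)$ and $(1-R)/(1+R)$. We conjecture that the latter value is the
correct one, but we have not proved this. It also remains open to find a formula
like~\eqref{eq:transitive} for networks that are not vertex-transitive.

\appendix

\section{Proof of Corollary~\ref{cor:criterion}}

Let $\alpha=\varphi(c_0)-\rho_1$. Since $\rho_1\geq0$, Theorem~\ref{thm:main}
gives
\[
0\leq\alpha\leq\rho_2-\rho_1\leq\rho-\rho_1\leq\sqrt{K\alpha}.
\]
The constants $c_0$ and $K$ depend only on $R$, so each of the first two
conditions is equivalent to $\alpha\to0$. Write $\lambda=\lambda_{\max}(A)$, and
let $d_i$ be the degree of $i$. By~\eqref{eq:rayleigh},
\begin{equation}\label{eq:alpha}
\alpha=\min_{\|f\|=1}\Bigl\{R\Bigl(1-\frac{f^\top Af}{\lambda}\Bigr)
+c_0R^2\sum_i\frac{d_i}{\lambda^2}f_i^2\Bigr\},
\end{equation}
and both terms in the braces are nonnegative.

Suppose that $\alpha\to0$, and let $f$ be a minimizer. Then
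$f^\top Af/\lambda\to1$. The restriction $f'$ of $f$ to the nodes of degree
greater than $\epsilon\lambda^2$ satisfies
$\|f'\|^2\leq\alpha/(c_0R^2\epsilon)\to0$. Since
\[
\lambda\geq\lambda_{\max}(A_\epsilon)\geq f^\top A_\epsilon f
=(f-f')^\top A(f-f')\geq f^\top Af-2\lambda\|f'\|,
\]
the third condition follows.

Conversely, suppose that the third condition holds, and fix $\epsilon>0$.
Eventually $\lambda_{\max}(A_\epsilon)>0$, so a unit eigenvector for this
eigenvalue is supported on the nodes of degree at most $\epsilon\lambda^2$.
Substituting it into~\eqref{eq:alpha} gives $\limsup\alpha\leq c_0R^2\epsilon$.
As $\epsilon$ is arbitrary, $\alpha\to0$.

\end{document}
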